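# The Number of Experiments Needed to Identify a Random Causal Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback and latent confounding make Markov equivalence classes large, so experiments are needed to single out the true causal graph. A uniformly random directed acyclic graph needs only a bounded number of them in expectation. For graphs with cycles, the known guarantees ask for one experiment per vertex of the largest strongly connected component. We determine the typical number, when each experiment is evaluated by conditional independence tests. For a random directed cyclic graph with $n$ vertices and edge probability $1/n\ll p\ll 1$, it is $(1+o(1))\big(\log_2(np)+np^2/\ln(np)\big)$. For a uniformly random directed cyclic graph it is $(\sqrt2-1+o(1))\,n/\log_2 n$, and for a uniformly random acyclic directed mixed graph it is $\Theta(n^2/\log^2 n)$. The lower bounds hold even if the experiments are chosen with knowledge of the graph. An experimenter without this knowledge attains them up to a factor $1+o(1)$ when $2\ln n/n\le p\le n^{-1/2}$, and up to a constant factor in both uniform models.

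## 1 Introduction

Conditional independence tests on observational data narrow a causal graph down to its Markov equivalence class. Going further without parametric assumptions takes experiments, and their number measures how much the observations have left open. For directed acyclic graphs (DAGs), this number is well understood. About $\log_2 n$ experiments are sufficient for $n$ variables and necessary in the worst case [Eberhardt et al., 2005], and the worst case within each equivalence class is known [Hauser and Bühlmann, 2014]. Dense random DAGs need only a bounded number in expectation [Hu et al., 2014, Katz et al., 2019]. For the uniform distribution, this follows from the theorem of Schmid and Sly [2024] that the expected class size is bounded, since one experiment rules out any given competitor.

Jahn, Eberhardt and Schulman [2025] showed that the classes are exponentially large for uniformly random directed cyclic graphs (DCGs) and acyclic directed mixed graphs (ADMGs). They asked how many interventions a random causal graph requires, and pointed out that for these two models it was not known how to place the interventions efficiently.

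The closest results concern the worst case. Mokhtarian et al. [2023] identify any DCG with $\zeta+O(\log n)$ experiments, where $\zeta$ is the size of the largest strongly connected component, and they show that some graphs need $\zeta$. A random DCG of growing average degree has $\zeta=(1-o(1))n$, so this is essentially the trivial bound $n$. Kocaoglu et al. [2017] and Xu and Zhang [2025] treat latent confounders. To find a confounder between a parent and its child they compare distributions across experiments, because independence tests do not always suffice. Linear models allow further savings [Hyttinen et al., 2013, Sharifian et al., 2025].

We answer the question of Jahn et al. for both models, using independence tests only. For DCGs we obtain the exact first-order asymptotics, and they show two separate obstacles. The first is the cycle reversal of Jahn et al.: every cycle has to be split by some experiment, which takes logarithmically many experiments. The second appears only at high density. An experiment that leaves too many variables free produces almost no independences, so only a bounded share of the edges can be confirmed at a time. As a result, $O(\log n)$ experiments are enough up to average degree $\sqrt n\ln n$, exponentially fewer than the known guarantee. Beyond that degree the number grows like $np^2/\log n$.

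### 1.1 Our Results

An experiment randomizes an arbitrary set of variables and reveals the d-separations of the resulting graph. Let $\nu(G)$ be the least number of experiments that, together with the observational data, distinguish $G$ from every other graph in its model class (Definition 5). This is the analogue of the verification number of a DAG [Choo et al., 2022], and no adaptive strategy can identify $G$ with fewer experiments. Let $\vec G(n,p)$ be the random DCG in which each ordered pair is an edge independently with probability $p$. We write *whp* for "with probability $1-o(1)$".

**Theorem 1.** *Let $np\to\infty$, $p\to0$ and $G\sim\vec G(n,p)$. Then whp*
$$\nu(G)=(1+o(1))\left(\log_2(np)+\frac{np^2}{\ln(np)}\right).$$

The next theorem treats the two uniform models of Jahn et al.

**Theorem 2.** *Let $G$ be a uniformly random ADMG and $H$ a uniformly random DCG, both on $n$ vertices. Then whp*

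*(a) $\nu(G)=\Theta(n^2/\log^2n)$;*

*(b) $\nu(H)=(\sqrt2-1+o(1))\,n/\log_2n$.*

Part (a) includes the statement that independence tests determine almost every ADMG completely, including the confounders between parents and children. In part (b), the optimal experiments leave some feedback loops intact. A design that breaks all cycles in every experiment needs at least $(1/2-o(1))n/\log_2n$ experiments, since acyclic sets have at most $(2+o(1))\log_2n$ vertices.

An optimal design may depend on the graph. In most of the range, the experimenter loses little by not knowing it.

**Theorem 3.** *An experimenter who knows only the distribution of $G$ can whp identify $G$ with*

*(a) $(1+o(1))\nu(G)$ experiments in two rounds, if $G\sim\vec G(n,p)$ and $2\ln n/n\le p\le n^{-1/2}$;*

*(b) $O(\nu(G))$ experiments fixed in advance, if $G\sim\vec G(n,p)$ and either $p=1/2$ or $n^{-1/2+\varepsilon}\le p\le(\ln n)^{-6}$ for a constant $\varepsilon>0$;*

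*(c) $O(\nu(G))$ adaptive experiments, if $G$ is a uniformly random ADMG.*

Section 2 collects definitions and basic tools. Section 3 proves Theorem 1, and Sections 4 and 5 prove the two parts of Theorem 2. Each of these sections also proves the corresponding part of Theorem 3. The longer random graph estimates are in the appendix. Section 6 discusses limitations and open questions.

## 2 Preliminaries

### 2.1 Graphical Models

All graphs have vertex set $V=\{1,\dots,n\}$ and no loops. A DCG is any directed graph; opposite edges are allowed. An ADMG is a DAG together with any set of bidirected edges $u\leftrightarrow v$. We write $\mathrm{Pa}(v)$ and $\mathrm{Ch}(v)$ for the parents and children of $v$, and $G[U]$ for an induced subgraph. The *family* of $v$ is $F_v=\{v\}\cup\mathrm{Pa}(v)$. Families in a second graph $H$ are written $F_v^H$.

A set $A$ is *ancestral* if it contains the parents of all its members. Its *districts* are the connected components of the bidirected edges of $G[A]$; in a DCG they are single vertices. The *moral graph* of $A$ joins two vertices if both lie in $D\cup\mathrm{Pa}(D)$ for some district $D$. We use d-separation only through the following criterion.

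**Lemma 4** [Lauritzen et al., 1990, Spirtes, 1995, Richardson, 2003]. *In a DCG or ADMG, $x$ and $y$ are d-separated given $Z$ if and only if $Z$ separates them in the moral graph of the smallest ancestral set containing $\{x,y\}\cup Z$.*

Two graphs are *Markov equivalent* if they have the same d-separations. By Lemma 4, graphs with the same ancestral sets and the same moral graphs are equivalent. Conversely, a set that is ancestral in two equivalent graphs has the same moral graph in both.

### 2.2 Experiments

We name an experiment by the set $U$ of variables that it leaves *free*. The graph $G_U$ is obtained by deleting every edge with an arrowhead outside $U$. The observational data correspond to $U=V$.

**Definition 5.** A *design* is a collection $\mathcal U$ of subsets of $V$. A graph $H$ is *consistent* with $\mathcal U$ if $H_U$ is Markov equivalent to $G_U$ for all $U\in\mathcal U\cup\{V\}$. The design *identifies* $G$ if no other graph of the model class is consistent with it. The least size of such a design is $\nu(G)$.

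This is the notion of identification used by Mokhtarian et al. [2023]. We say that $U$ *detects* an edge $e$ if $(G-e)_U$ is not Markov equivalent to $G_U$. If $\mathcal U$ identifies $G$, then every edge is detected by a member of $\mathcal U\cup\{V\}$.

For the rest of this section, $G$ is a DCG. If $\pi$ is a permutation with $v\in F_{\pi(v)}$ for all $v$, let $G^\pi$ be the graph in which $v$ has family $F_{\pi(v)}$. The nontrivial cycles of $\pi$ are directed cycles of $G$. When there is just one, $G^\pi$ is the cycle reversal of Jahn et al. [2025], who prove that it preserves Markov equivalence (see also Richardson [1996] and Lacerda et al. [2008]). If the cycle lies inside $U$, the reversal commutes with passing to $G_U$. If it lies outside $U$, the reversal does not change $G_U$. Call a maximal set of vertices that belong to the same members of $\mathcal U$ a *cell*. We obtain the following fact, which for single-variable interventions is the feedback vertex set bound of Sharifian et al. [2025].

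**Observation 6.** *Reversing a cycle inside a cell gives a consistent graph. Hence, if the families of $G$ are distinct and $\mathcal U$ identifies $G$, then every cell is acyclic.*

The families of $\vec G(n,p)$ are whp distinct in all cases we consider, because the expected number of coinciding pairs is at most $(np)^2(1-2p(1-p))^{n-2}=o(1)$.

For $v\in U$, let $A_v$ be the set of ancestors of $v$ in $G[U]$, including $v$. An edge of $G[U]$ is a *bridge* if it is the only directed path in $G[U]$ from its tail to its head. A *witness* for an edge $x\to v$ is a vertex $y\in F_v\setminus\{x\}$ that has no common child with $x$ in $A_v\setminus\{v\}$.

**Lemma 7.** *If $U$ detects $x\to v$, then $v\in U$, and the edge is a bridge or has a witness.*

*Proof.* Clearly $v\in U$. Suppose the edge is not a bridge and has no witness. Then $G_U$ has another directed path from $x$ to $v$. For $x\in U$ this holds by definition. For $x\notin U$ it holds because $v$ is not a witness, so $x$ has a child in $A_v\setminus\{v\}$. Deleting the edge therefore preserves the ancestral sets. An ancestral set containing $v$ contains $A_v$, so each pair $xy$ with $y\in F_v\setminus\{x\}$ keeps a common child in it. No moral graph changes. ∎

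Let $M_U$ be the union of the complete graphs on the families $F_v$ with $v\in U$. This is the moral graph of $V$ in $G_U$, so the experiment $U$ determines it. A pair in $F_v$ is *private* if it lies in no other $F_u$ with $u\in U$. If $|F_v|\ge2$, an *anchor* of $v$ is a vertex of $F_v$ whose distance in $M_{U\setminus\{v\}}$ from every other vertex of $F_v$ is at least three.

**Lemma 8.** *Suppose that $G$ and $H$ have the same graph $M_U$.*

*(a) If $G[U]$ has no edges, then $F^H_v=F_v$ for all $v\in U$.*

*(b) If $U=\{v:y\notin F_v\}$, then every child of $y$ in $H$ is a child of $y$ in $G$.*

*(c) Let $V_0\subseteq U$. Suppose that $F^H_v=F_v$ on $V_0$ and that every $v\in U\setminus V_0$ has an anchor. Then $F^H_v=F_{\pi(v)}$ on $U$, for a permutation $\pi$ of $U$ that fixes $V_0$ pointwise.*

*Proof.* In (a), $M_U$ has no edge inside $U$, so $H[U]$ has no edges either. In both graphs the family of $v$ is then its closed neighborhood in $M_U$. In (b), the vertex $y$ is isolated in $M_U$.

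For (c), let $x$ be an anchor of $v$. Each pair $xy$ in $F_v$ is private, and any clique of $M_U$ containing it lies inside $F_v$. Choose $u(v)\in U$ whose $H$-family contains one such pair. Privacy shows that $u(v)\notin V_0$ and that $u$ is injective, so $u$ permutes $U\setminus V_0$. Every $H$-family of $U$ other than $F^H_{u(v)}$ thus lies inside some $F_w$ with $w\neq v$. Hence $F^H_{u(v)}$ contains all the pairs $xy$ and equals $F_v$. ∎

### 2.3 Random Graphs

We write $\ell=\ln n$, $L=\log_2n$ and $d=np$. We use the standard Chernoff bounds, including $\Pr(X\ge x)\le e^{-x}$ for $x\ge7\,\mathbb EX$. We also use Janson's inequality [Janson et al., 2000, Theorem 2.14]. Let $X$ count the members of a set system that lie inside a random set with independent elements. Let $\mu=\mathbb EX$, and let $\bar\Delta$ be the expected number of ordered pairs of intersecting, possibly equal, members that both lie inside it. Then
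$$\Pr(X\le\theta\mu)\le\exp\big(-(1-\theta+\theta\ln\theta)\,\mu^2/\bar\Delta\big)\qquad(0\le\theta\le1).$$

**Lemma 9.** *Let $d\to\infty$, $G\sim\vec G(n,p)$ and $s=\lceil3\ln d/p\rceil$. Whp there is an edge from $A$ to $B$ for all disjoint sets $A,B$ of size $s$. In that case every acyclic set has fewer than $2s$ vertices, and every $G[U]$ has a strongly connected component that misses fewer than $2s$ vertices of $U$.*

*Proof.* The expected number of bad pairs is at most $((en/s)^2e^{-ps})^s=o(1)$. Given $U$ with $|U|\ge2s$, list its strongly connected components in topological order and take the one containing the $s$-th vertex. Fewer than $s$ vertices precede it. The vertices that follow it send no edge to the first $s$, so there are fewer than $s$ of them. The component thus has at least two vertices, and $U$ is not acyclic. ∎

## 3 Sparse Random DCGs

Throughout this section, $G\sim\vec G(n,p)$ with $d\to\infty$ and $p\to0$. Put
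$$m^*=\frac{\ln d}{p^2},\qquad \tau=\frac n{m^*}=\frac{np^2}{\ln d}.$$
If $m$ variables are free, two vertices have no common free child with probability about $e^{-mp^2}$. An edge has about $d$ potential witnesses, so typical edges stop being detected at $m=m^*$. Every vertex must be free in some informative experiment, which explains the term $\tau$.

### 3.1 The Lower Bound

A large set $U$ chosen with knowledge of $G$ can do far better than a typical set, for instance by containing exactly one child of each of many vertices. The following proposition, proved in Appendix A, shows that it still cannot beat a typical set of size $m^*$.

**Proposition 10.** *Fix $\varepsilon\in(0,1)$ and suppose $\tau\ge\sqrt{\ln d}$. Whp every $U$ detects at most $(1+\varepsilon+o(1))m^*d$ edges, and every $U$ with $|U|\ge n/\ln\ell$ detects $o(m^*d)$ edges.*

*Proof of Theorem 1, lower bound.* Let $\mathcal U$ identify $G$. Suppose it has $k_1$ members of size less than $n/\ln\ell$ and $k_2$ other members. By Observation 6 and Lemma 9, the cell of a uniformly random vertex has entropy at least $\log_2(n/2s)=(1-o(1))\log_2d$ bits. Membership in a set carries at most one bit, and $o(1)$ bits if the set has size $o(n)$. Subadditivity of entropy gives
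$$o(k_1)+k_2\ge(1-o(1))\log_2d .$$
This suffices if $\tau<\sqrt{\ln d}$. Otherwise, all $(1+o(1))nd$ edges must be detected, and Proposition 10 gives
$$(1+\varepsilon+o(1))k_1+o(k_2+1)\ge(1-o(1))\tau .$$
Add the two inequalities and let $\varepsilon\to0$. ∎

### 3.2 The Upper Bound

We first determine the families as an unordered collection, and then decide which vertex each belongs to. The first step rests on a fact about $M_U$, which is essentially a random intersection graph.

**Lemma 11.** *Fix $\varepsilon\in(0,1)$, let $n^{-14/15}\le p\le\ell^{-6}$, and let $U$ be a fixed set with $|U|\le(1-\varepsilon)m^*$. With probability $1-O(n^{-2})$, every $F_v$ with $v\in U$ has a private pair, and these families are the only way to cover the edges of $M_U$ by at most $|U|$ cliques.*

Nikoletseas et al. [2012] and Göbel et al. [2025] prove related statements about cliques of nearly maximum size. Our proof in Appendix A shares their division into concentrated and scattered cliques. We need to control cliques of all sizes, at edge densities as high as $1-d^{-1+\varepsilon}$.

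*Proof of Theorem 1, upper bound.* Fix $\varepsilon\in(0,1/4)$. Partition $V$ in advance into at most $\tau/(1-2\varepsilon)+1$ *blocks* of size at most $(1-\varepsilon)m^*$, using the single block $V$ when possible. Steps 1 to 3 treat $p\le\ell^{-6}$.

*Step 1: the families.* We arrange that every consistent graph has the form $G^\pi$, where $\pi$ fixes a set $V_0$ pointwise. If $d\ge n^{1/15}$, run each block as an experiment, apply Lemma 11, and put $V_0=\emptyset$.

If $d<n^{1/15}$, let $V_0$ be the set of vertices with at most one parent. No subgraph of $G[V_0]$ has more edges than vertices, so $V_0$ splits into three edgeless sets. By Lemma 8(a), three experiments determine the families of $V_0$. By Lemma 8(c) with $U=V$, it remains to show that whp every $v\notin V_0$ has an anchor.

Whp all in- and out-degrees are at most $D=7n^{1/15}$. Reveal all families but $F_v$, and suppose they obey this bound. Call two vertices close if their distance in $M_{V\setminus\{v\}}$ is at most two. Each vertex is close to $O(D^4)$ others. If $|F_v|\ge3$ and $v$ has no anchor, then $F_v$ contains two different close pairs. The expected number of such configurations is $O(D^{12}/n^2)=o(1/n)$, as required.

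*Step 2: binding experiments.* Call $U$ *binding* if no $F_w$ with $w\notin U\cup V_0$ is a clique of $M_U$. If $G^\pi$ is consistent with a binding $U$, then $\pi(U)=U$. Whp the following sets are binding.

1. Every set, if $np^2\le\frac12\ln d$. Indeed, Step 1 shows that every $F_w$ with $w\notin V_0$ then has a pair lying in no other family.
2. Every set of the form $U(X)=\{v:|F_v\cap X|\le1\}$. Indeed, $M_{U(X)}$ has no edge inside $X$, while every other family contains a pair from $X$.
3. Every set of size at most $d^{3/2}$, if $1\le np^2\le\ell^3$. Here all families have at least $d/2$ vertices and any two share $O(\ell^3)$, so $d^{3/2}$ families cover only $o(d^2)$ pairs of another one.

*Step 3: splitting the cycles.* Put $k=\lceil(1+\varepsilon)\log_2d\rceil$ if $np^2\le\ell^3$, and $k=\lceil3L\rceil$ otherwise. If $np^2\le\frac12\ln d$, run $k$ uniformly random experiments. Otherwise run $U(X_1),\dots,U(X_k)$, where the $X_j$ are fixed disjoint sets of size $\lfloor\beta/p\rfloor$ and $(1+\beta)e^{-\beta}=1/2$. By Step 2, $\pi$ preserves the cells of these $k$ experiments.

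The cells of different vertices are independent. Even after conditioning on one edge into $v$, the vertex $v$ falls into any given cell with probability at most $(1/2+o(1))^{k-2}$. If $np^2>\ell^3$, then whp all cells are singletons and $k=o(\tau)$, so we are done.

Otherwise this probability is at most $q=d^{-1-\varepsilon/2}$. The expected number of $j$-sets that lie in one cell and contain a parent of each of their members is at most
$$\binom nj j^jp^jq^{j-1}\le(edq)^j/q.$$
The sum over $j\ge4/\varepsilon$ is $o(1)$. So whp each cell has fewer than $4/\varepsilon$ vertices that lie on cycles inside the cell. For each $i<4/\varepsilon$, run the experiment consisting of the $i$-th such vertex of every cell that has one. It has size at most $2^k\le d^{3/2}$, so it is binding. Hence $\pi$ fixes all these vertices and is the identity. In total we used at most $\tau/(1-2\varepsilon)+(1+\varepsilon)\log_2d+O(1/\varepsilon)$ experiments.

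*Step 4: the range $p>\ell^{-6}$.* Fix a set $Y$ of $\lceil n^{1-\varepsilon/4}\rceil=o(\tau)$ vertices. Run all blocks, and the experiment of Lemma 8(b) for each $y\in Y$. Since $m^*p\gg\ell$, whp every vertex lies in at most $(1-\varepsilon/2)m^*p$ families of each block. Given these families for a vertex $x$, another vertex outside the block avoids all of them with probability at least $n^{-1+\varepsilon/3}$. A union bound now gives, whp:

(∗) For every block $U$, every $v\in U$ and every $x$, there is $y\in Y\cap F_v\setminus\{x\}$ such that no $F_u$ with $u\in U\setminus\{v\}$ contains both $x$ and $y$.

Let $H$ be consistent, so that $F^H_u\cap Y\subseteq F_u$ for all $u$. We apply (∗) three times.

- If $x\in Y\cap F_v$, then $xy$ is an edge of $M_U$ that only $F^H_v$ can cover. Thus $F^H_v\cap Y=F_v\cap Y$.
- If $x\notin F_v$, then $xy$ is not an edge of $M_U$, while $y\in F^H_v$. Thus $F^H_v\subseteq F_v$ for all $v$.
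- The first argument now applies to every $x\in F_v$, and $H=G$.

Letting $\varepsilon\to0$ completes the proof. ∎

*Proof of Theorem 3(a), and of 3(b) for $p\le\ell^{-6}$.* In (a), whp $V_0=\emptyset$, so Step 1 uses only observational data. The first round of Step 3 is random. By Observation 6, the vertices on cycles inside cells are exactly those whose family is still undetermined after it. The experimenter can therefore carry out the second round.

In (b), let $b=\lceil3\tau\rceil$ and $r=\lceil\log_bn\rceil=O(1)$. We use a balanced labeling as in Shanmugam et al. [2015]. If $i-1$ has base-$b$ digits $i_0,\dots,i_{r-1}$, give vertex $i$ the label $(i_0,i_1+i_0,\dots,i_{r-1}+i_0)$ modulo $b$. Each coordinate partitions $V$ into $b$ sets of size at most $\lceil n/b\rceil\le m^*/2$. Run all $br=O(\tau)$ sets. By Lemma 11, in a consistent graph the family of $v$ is the $G$-family of a vertex that agrees with $v$ in any prescribed coordinate. Families and labels are distinct, so that vertex is $v$. ∎

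## 4 Acyclic Directed Mixed Graphs

A uniformly random ADMG is a uniformly random DAG together with independent bidirected edges of probability $1/2$. The *layers* of a DAG are obtained by repeatedly removing all sources. Call two vertices *far* if their layers differ by at least two.

**Lemma 12** [Schmid and Sly, 2024]. *In a uniformly random DAG with $n$ large, a given layer has at least $x\ge5$ vertices with probability at most $4\cdot2^{-x^2/4}$. Given the layers and the edges between consecutive layers, far pairs are joined independently with probability $1/2$.*

Whp all layers have at most $3\sqrt L$ vertices. We condition on such layers and on the edges between consecutive ones, and order the vertices by layer. Each vertex is then far from all but $O(\sqrt L)$ others.

A *bow* is a pair joined by both a directed and a bidirected edge. Jahn et al. [2025] used bows to hide directed edges. We use the fact that bows also hide each other.

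*Proof of Theorem 2(a), lower bound.* Far pairs are bows independently with probability $1/4$, so whp there are at least $n^2/10$ bows. Put $t=\lceil100\ell\rceil$. Whp the following hold as well.

1. Any $t$ vertices contain a bow.
2. For any $3t$ distinct vertices $w_i,u_i,v_i$ with $i\le t$, there are $i,j$ such that $w_i$ forms bows with both $u_j$ and $v_j$.

The failure probabilities are at most $n^t(3/4)^{t^2/3}$ and $n^{3t}(15/16)^{t^2/2}$, and both tend to zero.

Fix any $U$, and let $\Gamma$ be the graph of bows whose bidirected edge is detected by $U$. All of them lie inside $U$. Suppose that $u,w,v\in U$ form a triangle of bows in which $v$ comes last. Every ancestral set of $G_U$ that contains $v$ also contains the path $u\leftrightarrow w\leftrightarrow v$. Deleting $u\leftrightarrow v$ therefore changes no district, so $uv\notin\Gamma$. Likewise $wv\notin\Gamma$.

It follows that a neighborhood in $\Gamma$ contains no bow, so by item 1 all degrees in $\Gamma$ are less than $t$. Next, suppose $\Gamma$ had a matching of $2t$ edges. Sort them by their later endpoints. Apply item 2 with the later endpoints of the first $t$ edges as the $w_i$, and with the last $t$ edges as the $u_jv_j$. The resulting triangle shows that some $u_jv_j$ is not in $\Gamma$, a contradiction. Hence $\Gamma$ has at most $4t^2$ edges. Every bow must be detected, so $\nu(G)+1\ge n^2/(40t^2)$. ∎

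*Proof of Theorem 2(a), upper bound, and of Theorem 3(c).* Each deduction below is valid for every ADMG consistent with the experiments so far.

*Directed edges.* The experiment $\{v\}$ shows the parents of $v$, which are its neighbors in the moral graph. After $n$ experiments we know the DAG and its layers.

*One pair at a time.* If no directed edge joins $u$ and $v$, they are adjacent in the moral graph of $G_{\{u,v\}}$ exactly when $u\leftrightarrow v$. If $u\to v$, take the first $\lceil10\ell\rceil$ vertices joined to neither by a directed edge, and test each against $u$ and $v$ in this way. Whp, for all pairs, these vertices exist and include an $x$ with $x\leftrightarrow u$ but not $x\leftrightarrow v$, since $(3/4)^{10\ell}=o(n^{-2})$. Then $x$ and $v$ are adjacent in the moral graph of $G_{\{x,u,v\}}$ exactly when $u\leftrightarrow v$. So any one pair costs $O(\ell)$ experiments.

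Cut the vertex order into intervals of length $\lceil\sqrt n\rceil$. Decide every pair that lies inside an interval or meets one of the first two intervals. This takes $O(n^{3/2}\ell)$ experiments.

*Edgeless parts.* By a Chernoff bound, whp in every set of at least $n^{1/10}$ vertices at least a fifth of the pairs carry no edge of either kind. Some vertex of such a set is non-adjacent to an eighth of it. Choosing vertices greedily, we find an edgeless set of size $k=\lfloor L/20\rfloor$ among any $n^{1/3}$ vertices. We can therefore split the remaining intervals into $O(n/L)$ edgeless parts in total, each of size at most $k$.

*Many pairs at a time.* For any two parts $A,B$ from different intervals, with $A$ earlier, run $A\cup B$. Let $u\in A$ and $v\in B$. Whp some $x$ in the first interval has $u$ as its only child in $A\cup B$. Indeed, for a fixed set of at most $2k$ vertices this fails with probability at most $\exp(-n^{1/2-1/10})$, and there are $n^{O(L)}$ such sets.

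The set $(V\setminus B)\cup\{v\}$ is ancestral in $G_{A\cup B}$. In it, $v$ has no child, and the district of $v$ consists of $v$ and its bidirected neighbors in $A$. So $x$ is adjacent to $v$ in its moral graph exactly when $u\leftrightarrow v$. These $O(n^2/L^2)$ experiments decide all remaining pairs. ∎

## 5 Uniformly Random Directed Cyclic Graphs

Now let $G\sim\vec G(n,1/2)$. There are two simple ways to learn the family of a free vertex $v$. If $v$ lies on no cycle of $G[U]$, its parents are its neighbors in the moral graph of its ancestors. If $v$ has somewhat fewer than $L$ free ancestors, some randomized vertex has $v$ as its only child among them, and the neighbors of that vertex show the family. The optimal design combines the two.

### 5.1 The Upper Bound

**Definition 13.** Fix $\varepsilon\in(0,1)$, and let $b=\lfloor(1-\varepsilon)L\rfloor$ and $k=\lfloor(1+\sqrt2)b\rfloor$. A *ladder* is a sequence of distinct vertices $v_1,\dots,v_k$ with no edge $v_j\to v_i$ for $j>\max(i,b)$.

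A ladder forbids about $(k^2-b^2)/2$ edges, and there are about $2^{kL}$ sequences to choose from. For $b=L$ these balance at $k=(1+\sqrt2)L$. Appendix B proves the next lemma, which lets us remove ladders greedily in the manner of Bollobás [1988].

**Lemma 14.** *Whp every set of at least $n/L^2$ vertices contains a ladder.*

*Proof of Theorem 2(b), upper bound.* Partition all but at most $n/L^2$ vertices into ladders. Run each ladder as an experiment, and each leftover vertex on its own. Also fix a set $Y$ of $\lceil n/L^2\rceil$ vertices, and run the experiment of Lemma 8(b) for each $y\in Y$. This makes $(1+o(1))n/k$ experiments. Whp, for every $U$ with $|U|\le2.5L$ and every $v\in U$:

1. Two vertices $y,y'\in Y\setminus U$ have $v$ as their only common child in $U$.
2. If $v\in B\subseteq U$ and $|B|\le b$, some $y\in Y\setminus U$ has $v$ as its only child in $B$.

For item 1, split $Y\setminus U$ into halves. A vertex $y$ of the first half has the child $v$ and at most $0.9L$ other children in $U$ with probability at least $n^{-0.7}/8$: forbid $\lceil0.7L\rceil$ children and allow at most half of the rest. Given such a $y$, a vertex of the second half serves as $y'$ with probability at least $n^{-0.9}/2$. In item 2, each candidate succeeds with probability at least $n^{-1+\varepsilon}$. The failure probabilities are thus $\exp(-n^{\Omega(1)})$, and there are $n^{O(L)}$ cases.

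Let $H$ be consistent and let $U$ be a ladder. The vertices $y,y'$ of item 1 are adjacent in $M_U$, so they have a common $H$-child in $U$. By Lemma 8(b), this child is $v$.

For $j\ge b$, put $W_j=\{v_1,\dots,v_j\}$. The set $Z=W_j\cup(V\setminus U)$ is ancestral in $G_U$. If $v\in U\setminus W_j$, then its vertices $y,y'$ are d-separated given $Z\setminus\{y,y'\}$ in $G_U$, and hence in $H_U$. So $v$ is not an ancestor of $Z$ in $H_U$. Thus $Z$ is ancestral in $H_U$ too, and $G$ and $H$ have the same graph $M_{W_j}$.

For $j>b$, the vertex $v_j$ has no child in $W_{j-1}$ in either graph. Its family in both is therefore its closed neighborhood in $M_{W_j}$. For $v\in W_b$, take $y$ from item 2 with $B=W_b$. Its closed neighborhood in $M_{W_b}$ is $F_v$. By Lemma 8(b) this neighborhood is also $F_v^H$. The leftover vertices are handled by Lemma 8(a). So $H=G$, and we let $\varepsilon\to0$. ∎

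*Proof of Theorem 3(b) for $p=1/2$.* Arrange $V$ in $b\times b$ grids, the last one possibly incomplete, and run every row and column. This makes $(2+o(1))n/b$ experiments. Whp, in each of them, every free vertex is the only free child of some randomized vertex, which is an anchor. By Lemma 8(c), the family of $v$ in a consistent graph is the $G$-family of a vertex in its row, and also of a vertex in its column. Since the families are distinct, it is $F_v$. ∎

### 5.2 The Lower Bound

Counting detected edges is not precise enough here. We need to use the fact that *every* edge into a vertex must be detected, including those whose tails have unusually many free children. We measure the progress of an experiment at a vertex as follows. Put $t_0=\lceil10\log_2L\rceil$.

**Definition 15.** Let $v\in U$. The *trace* of $y\in F_v$ is $\mathrm{Ch}(y)\cap A_v\setminus\{v\}$, and $y$ is *thin for $v$* if its trace has fewer than $t_0$ elements. The vertex $v$ is *exposed* if some $y\in F_v$ has an empty trace, or if more than $\sqrt L$ vertices are thin for $v$. The *value* $\mathrm{val}_U(v)$ is $1$ if $v$ is exposed or $|A_v|\le L$, and is $\max(0,\,2-|A_v|/L)$ otherwise.

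Every vertex of a ladder has value $1$. The following two propositions, proved in Appendix B, say that no experiment is better than a ladder and that vertices need an average total value of $1$.

**Proposition 16.** *Whp every $U$ satisfies $\sum_{v\in U}\mathrm{val}_U(v)\le(1+\sqrt2+o(1))L$.*

**Proposition 17.** *Whp every design $\mathcal U$ of size at most $n/L$ that identifies $G$ satisfies*
$$\sum_{U\in\mathcal U\cup\{V\}}\ \sum_{v\in U}\mathrm{val}_U(v)\ge(1-o(1))n.$$

Together they give $\nu(G)\ge(1-o(1))n/((1+\sqrt2)L)$, which completes the proof of Theorem 2(b).

## 6 Discussion

The three uniform models need $O(1)$, $\Theta(n/\log n)$ and $\Theta(n^2/\log^2n)$ experiments, for DAGs, DCGs and ADMGs respectively. Class size alone does not predict these numbers: the classes of Jahn et al. are exponentially large in both of the last two models, yet confounding costs quadratically more than feedback. In sparse graphs feedback is cheap, and the size of the largest strongly connected component greatly overstates its cost.

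Our lower bounds concern independence tests within each experiment. They do not apply to methods that compare distributions across experiments or estimate linear effects. Like Jahn et al., we use d-separation, which is appropriate for linear cyclic models but not for all nonlinear ones. We also assume exact tests, and we do not bound the running time in Theorem 3(a) and (b).

Several questions remain open. We have not determined the constant in Theorem 2(a), or the constant for fixed $p\ne1/2$. Theorem 3 leaves out the densities just above $n^{-1/2}$ and those between $(\ln n)^{-6}$ and $1/2$. It would be interesting to know whether an experimenter who does not know the graph loses an unbounded factor in the first of these windows.

## References

B. Bollobás. The chromatic number of random graphs. *Combinatorica*, 8, 1988.

D. Choo, K. Shiragur, and A. Bhattacharyya. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022.

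F. Eberhardt, C. Glymour, and R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. *UAI*, 2005.

A. Göbel, J. Ruff, and L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376, 2025.

A. Hauser and P. Bühlmann. Two optimal strategies for active learning of causal models from interventional data. *International Journal of Approximate Reasoning*, 55, 2014.

H. Hu, Z. Li, and A. Vetta. Randomized experimental design for causal graph discovery. *NeurIPS*, 2014.

A. Hyttinen, F. Eberhardt, and P. O. Hoyer. Experiment selection for causal discovery. *JMLR*, 14, 2013.

E. Jahn, F. Eberhardt, and L. J. Schulman. Lower bounds on the size of Markov equivalence classes. *UAI*, 2025. arXiv:2506.20933.

S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

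D. Katz, K. Shanmugam, C. Squires, and C. Uhler. Size of interventional Markov equivalence classes in random DAG models. *AISTATS*, 2019.

M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Experimental design for learning causal graphs with latent variables. *NeurIPS*, 2017.

G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. *UAI*, 2008.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20, 1990.

E. Mokhtarian, S. Salehkaleybar, A. Ghassami, and N. Kiyavash. A unified experiment design approach for cyclic and acyclic causal models. *JMLR*, 24, 2023.

S. Nikoletseas, C. Raptopoulos, and P. G. Spirakis. Maximum cliques in graphs with small intersection number and random intersection graphs. arXiv:1204.4054, 2012.

T. Richardson. A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. *UAI*, 1996.

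T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30, 2003.

D. Schmid and A. Sly. On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395, 2024.

K. Shanmugam, M. Kocaoglu, A. G. Dimakis, and S. Vishwanath. Learning causal graphs with small interventions. *NeurIPS*, 2015.

E. Sharifian, S. Salehkaleybar, and N. Kiyavash. Near-optimal experiment design in linear non-Gaussian cyclic models. *NeurIPS*, 2025.

P. Spirtes. Directed cyclic graphical representations of feedback models. *UAI*, 1995.

H. Xu and C. Zhang. Design of experiment for discovering directed mixed graph. arXiv:2509.01887, 2025.

## A Proofs for Sparse Random DCGs

### A.1 Proof of Proposition 10

The hypothesis gives $d\ge\sqrt n$ and $m^*=o(n/\ln\ell)$. Note that $m^*d=n\ln d/p$. Whp all in-degrees are $(1+o(1))d$.

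For a set $C$ of size $c\ge(1+\varepsilon)m^*$, write $T_y=\mathrm{Ch}(y)\cap C$. Call $y$ *light* if $|T_y|<\ln d/p$ and *very light* if $|T_y|<\sqrt\ell/p$. Let $\Gamma$ be the graph of pairs $xy$ with $|T_x\cap T_y|\le1$. We show that whp three statements hold for all such $C$.

*(i) There are $O(\ell/p)$ light vertices and at most $(1+\varepsilon+o(1))\ln(en/c)/p$ very light vertices.*

Vertices are light independently with probability at most $e^{-\gamma cp}$, for a constant $\gamma=\gamma(\varepsilon)>0$. For very light vertices the same holds with $\gamma=1-o(1)$. Since $cp\gg\ell$, the choice $t=\lceil(1+\varepsilon)\ln(en/c)/(\gamma p)\rceil$ gives
$$\binom nc\big(ne^{-\gamma cp}\big)^t\le e^{-\varepsilon c/2}.$$
The sum over $c\ge m^*$ is $o(1)$.

*(ii) A vertex has degree $o(n)$ in $\Gamma$ unless it is very light, and degree $O(\ell^2/p)$ unless it is light.*

Let $|T|\le2\ell/p$. A vertex outside $T$ has at most one child in $T$ with probability at most $2(1+p|T|)e^{-p|T|}$. There are $e^{O(\ell^2/p)}$ such sets $T$. So whp, for all of them, the number of vertices with at most one child in $T$ is
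$$O\big(n(1+p|T|)e^{-p|T|}+\ell^2/p\big).$$
Apply this to a subset of $T_y$ of size $\lceil\sqrt\ell/p\rceil$ or $\lceil\ln d/p\rceil$.

*(iii) $\Gamma$ has no subgraph with $h=\lceil nd^{-\varepsilon/4}/p\rceil$ edges and maximum degree at most $\Delta=\lfloor\varepsilon/(20p)\rfloor$.*

Shrinking $C$ only enlarges $\Gamma$, so we may take $c=\lceil(1+\varepsilon)m^*\rceil$. Fix $C$ and a candidate subgraph. Let $X$ be the total number of common children in $C$ of its $h$ pairs. Then $\mu\ge h(c-2)p^2\ge(1+\varepsilon-o(1))h\ln d$, and $\bar\Delta\le\mu(1+2\Delta p)\le\mu(1+\varepsilon/10)$. Janson's inequality gives $\Pr(X\le h)\le d^{-(1+\varepsilon/2)h}$. There are at most $(en^2/2h)^h\le(2d^{1+\varepsilon/4})^h$ candidates and $n^c=e^{o(h)}$ sets $C$, so a union bound applies.

Now take any $U$, and let $C$ be the component from Lemma 9. Only $O(sd)=o(m^*d)$ edges have their head in $U\setminus C$. If $c<(1+\varepsilon)m^*$, at most $(1+\varepsilon+o(1))m^*d$ edges have their head in $U$. So suppose $c\ge(1+\varepsilon)m^*$, and apply Lemma 7 to the edges with head in $C$.

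At most $2n$ of them are bridges. Indeed, $G[C]$ has a strongly connected spanning subgraph with fewer than $2c$ edges, and each vertex outside $C$ sends at most one bridge into $C$.

If $x\to v$ has a witness $y$, then $T_x\cap T_y\subseteq\{v\}$. The ordered pair $(x,y)$ determines $v$: it is the common child if there is one, and $y$ otherwise. We count these edges in four groups.

- Light tails $x$ account for $O(\ell^2/p^2)=o(m^*d)$ edges.
- Each very light witness accounts for at most $n$ edges.
- The other light witnesses account for $o(n\ell/p)=o(m^*d)$ edges, by (i) and (ii).
- For the rest, take a maximal subgraph of $\Gamma$ of maximum degree at most $\Delta$ on the vertices that are not light. By (iii) it has fewer than $h$ edges. Every other edge of $\Gamma$ on these vertices meets one of its at most $2h/\Delta$ vertices of degree $\Delta$. By (ii), the total is $O(h\ell^2)=o(m^*d)$.

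So $U$ detects at most $(1+\varepsilon+o(1))\,n\ln(en/c)/p+o(m^*d)$ edges. Since $c\ge m^*$, we have $en/c\le d$, which gives the first claim. If $|U|\ge n/\ln\ell$, then $c\ge(1+\varepsilon)m^*$ and $\ln(en/c)=o(\ln d)$, which gives the second. ∎

### A.2 Proof of Lemma 11

Let $m=|U|$ and $\rho=e^{-mp^2}$, so that $d\rho\ge d^\varepsilon\ge n^{\varepsilon/15}$. The *row* of a vertex $x$ is $S_x=\{u\in U:x\in F_u\}$. Two vertices are adjacent in $M_U$ exactly when their rows meet. We may write $S_x=R_x\cup(\{x\}\cap U)$, where the $R_x$ are independent and contain each element of $U$ independently with probability $p$.

Call a set $X$ *regular* if $\big||S_x|-mp\big|\le10\ell/\sqrt p$ for all $x\in X$, and $|S_x\cap S_{x'}|\le10\ell$ for all distinct $x,x'\in X$. The first condition implies $(1-p)^{|S_x|}=(1+o(1))\rho$, $p|S_x|\le\ell$ and $|S_x|=o(n)$. By Chernoff bounds, $V$ is regular with probability $1-O(n^{-3})$. In each union bound below, we reveal the rows of one set, assume that this set is regular, and use the independence of the other rows. Put $t_1=\lceil d^{1-\varepsilon/2}\rceil$.

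**Lemma 18.** *Let $X$ be regular of size $t\ge1$, and let $q(X)$ be the probability that an independent copy $R$ of $R_x$ meets every row of $X$. Then*
$$1-q(X)=\Omega(\min(1,t\rho))\qquad\text{and}\qquad q(X)=O\big(p\ell+1/(t\rho)\big).$$
*If $t\ge t_1/2$ and no $u\in U$ lies in more than $4\ell^{-2}t$ rows of $X$, then $q(X)=O(p\ell^{-3})$.*

*Proof.* Let $g_x=(1-p)^{-|S_x|}\mathbf 1[R\cap S_x=\emptyset]$, which has mean $1$, and let $Z=t^{-1}\sum_{x\in X}(g_x-1)$. Then $q(X)=\Pr(Z=-1)$. For $I\subseteq X$ of bounded size,
$$\mathbb E\prod_{x\in I}g_x=(1-p)^{-\kappa(I)}=1+p\kappa(I)+O(p^2\ell^2),$$
where
$$\kappa(I)=\sum_{x\in I}|S_x|-\Big|\bigcup_{x\in I}S_x\Big|=\sum_{J\subseteq I,\ |J|\ge2}(-1)^{|J|}\Big|\bigcap_{x\in J}S_x\Big|.$$
By Möbius inversion, for $|I|\ge2$,
$$\mathbb E\prod_{x\in I}(g_x-1)=(-1)^{|I|}p\,\Big|\bigcap_{x\in I}S_x\Big|+O(p^2\ell^2)=O(p\ell).\tag{1}$$
Hence $\mathbb EZ^2=O(p\ell+1/(t\rho))$. The first two claims follow from $1-q(X)\ge1/(1+\mathbb EZ^2)$ and $q(X)\le\mathbb EZ^2$.

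For the last claim, fix an even $r\ge200/\varepsilon$, use $q(X)\le\mathbb EZ^r$, and expand over $r$-tuples from $X$. Suppose $u$ lies in $t_u$ rows of $X$. Regularity gives $\sum_ut_u(t_u-1)\le10\ell t^2$. By (1), tuples with distinct entries contribute
$$O\big(p\ell(4\ell^{-2})^{r-2}+p^2\ell^2\big)=O(p\ell^{-3}).$$
Since $g_x$ takes at most two values, $(g_x-1)^i=a+b(g_x-1)$ with $a,b=O(\rho^{1-i})$. So by (1), a tuple with $j<r$ distinct entries has expectation $O(\rho^{j-r})$. This improves to $O(p\ell\rho^{j-r})$ if some entry is not repeated, which must happen when $j>r/2$. These tuples contribute $O(p\ell/(t\rho)+(t\rho)^{-r/2})$. As $t\rho\ge n^{\varepsilon/30}/2$, this is also $O(p\ell^{-3})$. ∎

Let $\Gamma$ be the graph of pairs whose rows share at most one element. It contains all private pairs. We claim that with probability $1-O(n^{-2})$ the following hold for all $v\in U$.

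**(P1)** $|F_v|=(1+o(1))d$. Each $x\in F_v$ lies in $(1+o(1))d\rho$ private pairs of $F_v$. Each $x\notin F_v$ has $O(\ell d\rho)$ $\Gamma$-neighbors in $F_v$.

**(P2)** Any $t$ vertices span $O(\ell t(1+\rho t))$ edges of $\Gamma$.

**(P3)** If $X\ne\emptyset$ is disjoint from $F_v$, then $\Omega(d\min(1,|X|\rho))$ vertices of $F_v$ have an $M_U$-non-neighbor in $X$. If also $|X|\ge t_1$, only $O(d\ell^{-5})$ vertices of $F_v$ are adjacent to all of $X$.

**(P4)** If $|X|=t_1$ and no $F_u$ with $u\in U$ contains more than $2\ell^{-2}t_1$ vertices of $X$, then $X$ has $O(d\ell^{-3})$ common neighbors in $M_U$.

For (P1), reveal $S_x$. A vertex $y\notin S_x\cup\{x,v\}$ satisfies $v\in S_y$ and $S_x\cap S_y\subseteq\{v\}$ with probability $(1+o(1))p\rho$. A vertex of $S_x\setminus\{v\}$ never does. If $v\notin S_x$, a vertex $y\notin\{x,v\}$ is a $\Gamma$-neighbor of $x$ in $F_v$ with probability $O(p\ell\rho)$. Chernoff bounds apply because $d\rho\gg\ell$.

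For (P2), put $r=\lceil\ell\rceil$. Given $r$ regular rows, delete the elements that lie in two of them. Each row loses $O(\ell^2)=o(1/p)$ elements, and the remainders are disjoint. So a further vertex is a $\Gamma$-neighbor of all $r$ with probability at most $(2\ell\rho)^r$. If $|X_1|\le e^{-13}/\rho$, a vertex outside $X_1$ thus has $r$ or more $\Gamma$-neighbors in $X_1$ with probability at most $(2e|X_1|\rho)^r\le n^{-10}$. By a union bound, for every such $X_1\neq\emptyset$ fewer than $|X_1|$ outside vertices do so.

A graph with $t$ vertices and at least $2rt$ edges has a bipartite subgraph of minimum degree at least $r$. Taking its smaller side as $X_1$, we see that any $t\le e^{-13}/\rho$ vertices span fewer than $2rt$ edges of $\Gamma$. Larger sets have density $O(\ell\rho)$, by averaging over subsets of size $\lfloor e^{-13}/\rho\rfloor$. If this size is less than $2$, the density bound is trivial.

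For (P3) and (P4), reveal the rows of $X$ and put $X_y=\{x\in X:y\notin S_x\}$. A vertex $y\notin X$ is adjacent to all of $X$ with probability $q(X_y)$. In (P3), for $y\neq v$, this event is independent of $y\in F_v$. The number of $y$ with $|X_y|<|X|/2$ is at most $2\max_{x\in X}|S_x|=o(n)$. If $|X|\ge4$, it is $O(\ell)$, by counting intersections of rows. We apply Lemma 18 to $X_y$ for all other $y$.

In the first part of (P3) we may assume $|X|\le\lceil1/\rho\rceil$. The expected count is then $\Omega(d\rho|X|)$, which is much larger than $|X|\ell$. In the other two statements we may assume $|X|=t_1$. The expected counts are $O(d\ell^{-5})$ and $O(d\ell^{-3})$, and both bounds are much larger than $t_1\ell$. In each case a Chernoff bound outweighs the $n^{|X|+1}$ choices of $X$ and $v$. This proves the claim.

*Every clique $K$ of $M_U$ has $|K\setminus F_v|\le d\ell^{-2}$ for some $v\in U$.* Suppose not, so that in particular $|K|>d\ell^{-2}$. If $|K\cap F_v|>\ell^{-2}|K|>d\ell^{-4}$ for some $v$, then (P3) fails for $X=K\setminus F_v$. Otherwise, a random $t_1$-subset of $K$ satisfies the hypothesis of (P4) with positive probability. This gives $|K|\le t_1+O(d\ell^{-3})$, again a contradiction.

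Now spread a total weight of $1$ evenly over the private pairs of each $F_v$. By (P1), each private pair has weight $\Theta(1/(d^2\rho))$. Let $K$ be a clique, choose $v$ as above, and put $X=K\setminus F_v$ and $t=|X|$.

If $t=0$, the pairs in $K$ have weight at most $1$. Equality forces $K=F_v$, since every vertex of $F_v$ lies in a private pair. If $t\ge1$, then by (P3) and (P1) the clique misses private pairs of $F_v$ of total weight $\Omega(\min(1,t\rho))$. Every private pair of another family that lies in $K$ meets $X$. By (P1) and (P2) there are $O(t\ell d\rho)$ of these, of total weight $O(t\ell/d)=o(\min(1,t\rho))$. So $K$ has weight less than $1$.

A cover must collect the total weight $m$. If it has at most $m$ cliques, each of them has weight $1$ and is a family. Every family occurs, because its private pairs must be covered. ∎

## B Proofs for Uniformly Random DCGs

### B.1 Proof of Lemma 14

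Let $e_j$ be the largest number of forbidden edges among $j$ positions of a ladder. For $j\le k-b$ we have $e_j\le\binom j2\le jb$. For $k-b\le j\le k$ we have $e_j\le\binom j2-\binom{j-k+b}2$. This bound is affine in $j$, and it is at most $jb$ at both ends because $k^2-b^2\le2kb$. Thus $2^{e_j}\le n^{(1-\varepsilon)j}$ for all $j$.

Count the ladders in a fixed set of $n'=\lceil n/L^2\rceil$ vertices, and apply Janson's inequality to the non-edges. Two ladders that share a forbidden edge share $j\ge2$ vertices, so
$$\frac{\bar\Delta}{\mu^2}\le(1+o(1))\sum_{j=2}^k\Big(\frac{k^2}{n'}\Big)^j2^{e_j}\le n^{-2+o(1)}.$$
Here the terms with $j\le4/\varepsilon$ are $n^{-j+o(1)}$, and the others are at most $n^{-\varepsilon j/2}$. The set contains no ladder with probability at most $\exp(-n^{2-o(1)})$, and there are at most $2^n$ sets. ∎

### B.2 Few Vertices Matter in Each Experiment

**Lemma 19.** *Whp every $U$ has the following properties.*

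*(a) At most $13L$ vertices $v\in U$ have $|A_v|\le3L$.*

*(b) Only $O(L\log L)$ vertices of $U$ have a thin vertex.*

*(c) $G[U]$ has $O(L^3)$ bridges, and $O(L^3)$ vertices of $U$ are heads of edges with a witness.*

*Proof.* Apply Lemma 9, where now $s\le5L$, and let $C$ be the component it provides. Part (a) follows because $A_v\supseteq C$ for $v\in C$.

If $x\to v$ is a bridge, then the other children of $x$ in $U$ and the other parents of $v$ in $U$ form disjoint sets with no edge from the first to the second. So $x$ has at most $s$ children in $U$, or $v$ has at most $s$ parents in $U$. The vertices of either kind induce a graph of average degree at most $2s$ with no edgeless set of size $2s$. By Turán's theorem there are $O(s^2)$ of them, and so there are $O(s^3)$ bridges.

Put $s'=s(t_0+2)=O(L\log L)$. Lemma 9 implies:

(†) If $|T|\ge s'$, fewer than $s$ vertices have at most $t_0$ children in $T$.

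Indeed, $s$ such vertices would send no edge to some $s$ other vertices of $T$. For the remaining claims we may assume $|C|\ge s'$ and count only vertices $v\in C$. A vertex that is thin for such a $v$ has at most $t_0$ children in $C$, so it lies in at most $t_0+1$ families of $C$. Now (†) gives (b).

Fix a set $T$ of size $\lceil10L\rceil$. Two vertices outside $T$ have at most one common child in $T$ with probability at most $(1+|T|)(3/4)^{|T|-1}\le n^{-4}$. So whp no such $T$ admits $|T|$ disjoint pairs of this kind. Taking $T\subseteq C$, we find a set $Z$ of $O(L)$ vertices that meets every pair with at most one common child in $C$.

If $x\to v$ has a witness $y$, then $xy$ is such a pair, and one of its members $z$ lies in $Z$. If $z$ has fewer than $s'$ children in $C$, then $z\in F_v$ leaves at most $s'$ choices for $v$. Otherwise (†) leaves fewer than $s$ choices for the other member, and the ordered pair $(x,y)$ determines $v$. This proves (c). ∎

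### B.3 Proof of Proposition 16

Let $R$ be the set of vertices of positive value, and put $r=|R|$ and $\sigma=\sum_{v\in R}(1-\mathrm{val}_U(v))$. We must bound $r-\sigma$. By Lemma 19, $r=O(L\log L)$, and we may assume $r>L$. The plan is to exhibit many non-edges on few vertices, in a pattern simple enough for a union bound.

First we assign to each exposed $v$ a thin vertex $y_v$, so that the assignment is injective on each strongly connected component $C$ of $G[U]$. If $v$ has a vertex with an empty trace, take one. Two vertices of $C$ cannot take the same $y$ in this way, since $y$ would then have no child in $C$ and would equal both. Any other exposed $v\in C$ has more than $\sqrt L$ thin vertices, of which only $v$ itself can already be taken. Each vertex is thin for at most $t_0+1$ vertices of $C$, so Hall's theorem completes the assignment.

List $R$ as $v_1,\dots,v_r$, component by component in topological order. Call a component *large* if it has more than $\sqrt L$ vertices in $R$. We build a vertex set $\Omega\supseteq R$ and a set $\Phi$ of ordered non-edges in $\Omega$ in two passes.

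1. For each $v\in R$, add pairs $(w,v)$ with $w\in R$. If the component of $v$ is large, take all $w\notin A_v$. Otherwise take all $w$ in later components.
2. Go through $R$ in order. If $v$ is exposed, its component is large and $|A_v\cap R|>L$, add $y_v$ to $\Omega$, and add all non-edges $(y_v,w)$ with $w\in A_v\cap R\setminus\{y_v\}$ to $\Phi$.

Credit each $v$ with the new pairs added on its behalf, minus $L$ if it brought a new vertex into $\Omega$. We claim that the credit of $v=v_i$ is at least
$$r-\max(i,L)-L\big(1-\mathrm{val}_U(v)\big)-\sqrt L.\tag{2}$$
If its component $C$ is not large, the first pass gives at least $r-i-\sqrt L$. Otherwise it gives $r-a$, where $a=|A_v\cap R|$. This is enough if $a\le L$. It is also enough if $v$ is not exposed, because then $a\le|A_v|\le L+L(1-\mathrm{val}_U(v))$. In the remaining case the second pass applies.

- If $y_v$ is new to $\Omega$, the second pass adds at least $a-t_0$ new pairs. The credit is at least $r-L-t_0$.
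- If $y_v$ is not new, the non-edges from $y_v$ into $C\cap R$ are still new. They were not added in the first pass, since $y_v\in R$ implies $y_v\in A_v$. Nor were they added earlier in the second pass, since any earlier user of $y_v$ lies in an earlier component, whose ancestors avoid $C$. As $a-|C\cap R|\le i-1$, the credit is at least $r-i-t_0$.

Summing (2) over $i$ gives
$$|\Phi|-L(|\Omega|-r)\ge\tfrac12(r^2-L^2)-L\sigma-o(L^2).\tag{3}$$

Label $\Omega$ in the order in which its vertices were listed. As a set of pairs of labels, $\Phi$ is determined by the following data: the division of the list into components, the set $A_v\cap R$ for each large component, and for each $v$ used in the second pass, the labels of $y_v$ and of its at most $t_0$ children in $A_v\cap R$. There are at most $r/\sqrt L$ large components. Over all $G$ and $U$ with $r=O(L\log L)$, the number of possible patterns is therefore $2^{o(L^{7/4})}$.

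A given pattern occurs among the non-edges of $G$ with probability at most $2^{L|\Omega|-|\Phi|}$. So whp every pattern that occurs has $|\Phi|\le L|\Omega|+L^{7/4}$. Together with (3), this gives
$$(r-L)^2\le2L^2+2L\sigma+o(L^2)\le\big((\sqrt2+o(1))L+\sigma\big)^2,$$
and hence $r-\sigma\le(1+\sqrt2+o(1))L$. ∎

### B.4 Proof of Proposition 17

Fix $\eta\in(0,1/2)$ and put $N=2^{t_0}$, so that $L^{10}\le N\le2L^{10}$. For a set $Q$ with $|Q|\le(1-\eta)L$, let $X(Q)$ be the set of common parents of $Q$ among the first $2^{|Q|}N$ vertices. Whp the following hold for all such $Q$.

**(Q1)** $|X(Q)|\ge N/2$.

**(Q2)** If $|T|\ge t_0$, only $O(L^2)$ members of $X(Q)$ have no child in $T$.

**(Q3)** If $|W|+|W\cap Q|\ge(2+\eta)L$, some set of $O(L)$ vertices meets every pair $xy$ that has $x\in X(Q)$ and no common child in $W$.

The first two are Chernoff bounds, taken over $e^{O(L^2)}$ cases. In (Q1) the mean is at least $N-1$. In (Q2) we may assume $|T|=t_0$, and the mean number of such members outside $T$ is at most $1$.

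In (Q3) we may assume $|W|\le3L$, so there are $n^{O(L)}$ cases. Call $x\in X(Q)\setminus W$ *poor* if it has fewer than $(1+\eta/4)L$ children in $W$. Given that $x\notin W$ is a common parent of $Q$, its expected number of children in $W$ is at least $(1+\eta/2)L$. It is therefore poor with probability at most $n^{-\gamma}$, for a constant $\gamma=\gamma(\eta)>0$. So $t$ poor vertices exist with probability at most $(Nn^{-\gamma})^t$. Similarly, $t$ disjoint pairs $xy$ outside $W$ as in (Q3), with $x$ not poor, exist with probability at most $(N\cdot n\cdot n^{-1-\eta/4})^t$. For $t$ a large multiple of $L$, both bounds outweigh the number of cases. The required set consists of $W$, the poor vertices, and a maximal collection of such disjoint pairs.

Now let $\mathcal U$ be as in the proposition, and add $V$ to it. We define the *cost* of $v\in U$. If $v$ is exposed or $|A_v|\le(1+\eta)L$, the cost is $L$. Otherwise it is the size of a smallest set $Q_U(v)\subseteq A_v\setminus\{v\}$ that meets the trace of every thin vertex and satisfies
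$$|A_v|-1+|Q_U(v)|\ge(2+\eta)L.\tag{4}$$
Such a set exists, because $A_v\setminus\{v\}$ is one.

The cost exceeds $L\cdot\mathrm{val}_U(v)$ by at most two terms. One is $\eta L+2$, present only if $|A_v|\le3L$. The other is $\sqrt L$, present only if $v$ has a thin vertex. By Lemma 19, the excess is at most $14\eta L^2$ per experiment, and so at most $15\eta nL$ in total.

Call $v$ *cheap* if its total cost over all experiments is at most $(1-\eta)L-1$. For a cheap $v$, let $Q_v=\{v\}\cup\bigcup_{U\ni v}Q_U(v)$. Call the edges from $X(Q_v)$ to $v$ *hard*. By (Q1), every cheap vertex has at least $N/2$ hard edges.

Each experiment $U$ detects only $O(L^6)$ hard edges. By Lemmas 7 and 19(c), it suffices to show that $O(L^3)$ hard edges into a given $v\in U$ have a witness. Let $y$ be a witness for a hard edge $x\to v$, so that $x$ has no child in the trace of $y$. Then $y$ is not thin, since $x$ is a parent of every vertex of $Q_U(v)$. By (4), statement (Q3) applies to $Q=Q_v$ and $W=A_v\setminus\{v\}$. So $x$ or $y$ lies in a fixed set of $O(L)$ vertices. Each $x$ in this set accounts for one edge, and by (Q2) each $y$ accounts for $O(L^2)$ edges.

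All hard edges must be detected, and there are at most $n$ experiments. The number of cheap vertices is therefore $O(nL^6/N)=o(n)$. The total cost is thus at least $(1-\eta-o(1))nL$, and the total value is at least $(1-16\eta-o(1))n$. Letting $\eta\to0$ completes the proof. ∎
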